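# Sharp Bounds for the Number of Singular Cells in Discretized Sparse Parabolic Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We count the space-time cells on which the piecewise constant approximation of a bang-off-bang control of a semilinear heat equation fails to be bang-off-bang. The domain is the unit cube of $\mathbb R^d$, $d\le3$, the meshes are uniform with time step proportional to $h$, and the data have some regularity in time. Under a second-order condition, a regular switching set produces $O(h^{-d})$ such cells, and a regular curved one only $o(h^{-d(d+1)/(d+2)})$. Examples for the linear heat equation show that the first exponent cannot be lowered and that the second estimate cannot be improved by any factor tending to zero.

**Keywords:** Sparse Controls, Bang-Off-Bang Controls, Finite Element Approximation, Lattice Points

**MSC 2020:** 49M25, 49K30, 11P21

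## 1 Introduction

Let $\Omega=(0,1)^d$, $1\le d\le3$, have boundary $\Gamma$, and set $I=(0,T)$, $Q=\Omega\times I$ and $\Sigma=\Gamma\times I$. For $\mu>0$ and $u_{\min}<0<u_{\max}$, consider

$$\min_{u\in U_{\rm ad}}\ \frac12\|y_u-y_d\|_{L^2(Q)}^2+\mu\|u\|_{L^1(Q)},\tag{P}$$

where $U_{\rm ad}=\{u\in L^\infty(Q):u_{\min}\le u\le u_{\max}\}$ and $y_u$ solves

$$\partial_ty-\Delta y+f(x,t,y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0.\tag{1.1}$$

An optimal control takes only the values $u_{\min}$, $0$ and $u_{\max}$ outside the *switching set* $\mathcal S$, where the adjoint state has modulus $\mu$.

Casas and Mateos [6] approximate (P) by controls that are constant on space-time cells. In their experiment, with $d=1$ and $h=\tau=2^{-9}$, about one cell in a thousand carries a value other than these three. Such cells appear as black dots in [6, Figure 1], and we call them *singular*. They are the free variables of an active set method, and they must be rounded if a three-valued control is required. We ask how their number $\nu_\sigma$ grows when the mesh is refined.

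Error estimates for problems without Tikhonov term can be found in [7, 9, 15] for elliptic equations and in [2, 6, 22] for parabolic ones. The switching points of a sparse boundary control are studied in [21]. We know of no estimate for $\nu_\sigma$ beyond the following consequence of such results: singular cells lie in a strip around $\mathcal S$ whose width is the maximum error of the cell averages of the adjoint state. This cannot give less than $h^{-d}$, the order of the number of cells that meet $\mathcal S$.

We work on uniform meshes with $\tau=Th$, under assumptions (A1) and (A2) on the data and the second-order condition (S). Let $\mathcal N_\sigma\simeq h^{-(d+1)}$ be the total number of cells. If $\mathcal S$ is a regular level set, then $\nu_\sigma=O(h^{-d})$. If $\mathcal S$ is in addition a curved $C^2$ hypersurface, in the sense of (C) below, then

$$\nu_\sigma=o\big(\mathcal N_\sigma^{\,d/(d+2)}\big).\tag{1.2}$$

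This is $o(h^{-2/3})$, $o(h^{-3/2})$ and $o(h^{-12/5})$ for $d=1,2,3$; see Theorem 4.6.

For $f=0$ we prove two converses. Every sequence allowed by (1.2) is reached or exceeded, on infinitely many meshes, by a single problem that satisfies all the hypotheses (Theorem 5.2). Without (C), one can have $\nu_\sigma=h^{-d+o(1)}$ along a subsequence (Theorem 5.3).

The exponent in (1.2) is that of Jarník [14] and Andrews [1] for lattice points on strictly convex curves and hypersurfaces. For a fixed plane curve, Petrov [19] replaced $O$ by $o$, and the curves of Plagne [20] show that no more is true. Cairo and Zhang [4] perturb a given convex hypersurface so that it contains many lattice points.

These results do not apply here. Singular cells lie on a level set of the *discrete* adjoint state, which changes with the mesh, need not be convex, and is located only up to about one mesh width. We show that its displacement varies slowly, and we prove a counting result that is insensitive to such displacements. For the lower bound, the additional difficulty is that moving $\mathcal S$ changes the control, and hence the discrete adjoint state, everywhere.

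## 2 Results about the Continuous Problem and Its Switching Set

We write $n=d+1$, $\|\cdot\|_p$ for the norm of $L^p(Q)$, $(\cdot,\cdot)$ for the $L^2$ product, and $|\cdot|$ for the maximum norm of a vector. Unless a value is specified, $\beta\in(0,1)$ and $p\in[2,\infty)$ are arbitrary, and constants may depend on them. The data satisfy the following.

**(A1)** $f$ is a Carathéodory function of class $C^2$ in $y$, $f(\cdot,\cdot,0)\in L^\infty(Q)$, and $f_y$ is bounded below. On each set $Q\times[-M,M]$, the functions $f_y$ and $f_{yy}$ are bounded, $f_{yy}$ is uniformly continuous in $y$, and $f_y$ is Lipschitz in $t$, uniformly in the other variables.

**(A2)** $y_0\in W^{2,\infty}(\Omega)\cap H_0^1(\Omega)$ and $y_d\in\mathcal D:=\bigcap_{p<\infty}W^{1,p}(I;L^p(\Omega))$.

Let $L^*=-\partial_t-\Delta$ and $W_p=W^{1,p}(I;L^p(\Omega))\cap L^p(I;W^{2,p}(\Omega)\cap W^{1,p}_0(\Omega))$. By odd reflection, the heat equation with a bounded potential has maximal regularity in $W_p$ for every $1<p<\infty$. The adjoint state $\varphi_u$ vanishes on $\Sigma$ and at $t=T$, and solves

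$$L^*\varphi_u=y_u-y_d-f_y(\cdot,y_u)\varphi_u .$$

The states are uniformly bounded [6, Theorem 2.1]. Hence $y_u$ and $\varphi_u$ are bounded in $W_p$ and in $C^\beta(\bar Q)$, uniformly for $u\in U_{\rm ad}$.

For $s\in\mathbb R$, let $\mathcal U(s)$ be the set of minimizers of $v\mapsto sv+\mu|v|$ on $[u_{\min},u_{\max}]$. It equals $\{u_{\max}\}$, $\{0\}$ or $\{u_{\min}\}$ for $s<-\mu$, $|s|<\mu$ or $s>\mu$, respectively. Moreover, $\mathcal U(-\mu)=[0,u_{\max}]$ and $\mathcal U(\mu)=[u_{\min},0]$.

Fix a control $\bar u$, with state $\bar y$ and adjoint state $\bar\varphi$, that satisfies the first-order condition $\bar u\in\mathcal U(\bar\varphi)$ almost everywhere. Set

$$E(u)=(\bar\varphi,u-\bar u)+\mu\|u\|_1-\mu\|\bar u\|_1\ge0 .$$

Second-order information enters only through the following condition.

**(S)** There are $\delta,\varepsilon>0$ such that every $u\in U_{\rm ad}$ with $\|y_u-\bar y\|_\infty<\varepsilon$ satisfies
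$$\tfrac12E(u)+(\varphi_u-\bar\varphi,u-\bar u)\ge\delta\|y_u-\bar y\|_2^2 .$$

It always holds if $f$ is affine in $y$. In general it follows from the sufficient second-order condition of [5], which is the one used in [6]: apply [6, Lemma 2.12] with $\rho=1/2$ and the mean value theorem.

**Lemma 2.1.** *If $\chi\in C^\infty(\bar I)$ vanishes near $T$, then $\partial_t(\chi\bar\varphi)\in W_p$. In particular, $\bar\varphi\in C^{1,\beta}(\bar\Omega\times[0,T'])$ for every $T'<T$.*

*Proof.* By (A1) and (A2), $L^*(\chi\bar\varphi)$ belongs to $W^{1,p}(I;L^p(\Omega))$ and vanishes near $T$. Maximal regularity, applied to difference quotients in time, gives the first statement. Therefore $\chi\bar\varphi\in W^{2,p}(Q)$ for all $p$, which gives the second. □

Define
$$\mathcal S_\eta=\{z=(x,t)\in\bar Q:\ \big||\bar\varphi(z)|-\mu\big|\le\eta\},\qquad \mathcal S=\mathcal S_0 .$$
The set $\mathcal S$ is a compact subset of $\Omega\times[0,T)$. We call it *regular* if the following holds.

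**(R)** $\nabla_{x,t}\bar\varphi\ne0$ on $\mathcal S$, and $\nabla_x\bar\varphi\neq0$ on $\mathcal S\cap\{t=0\}$.

Under (R), each point of $\mathcal S$ has arbitrarily small neighborhoods in $\bar Q$ of the following form, which we call *charts*. After a permutation of the coordinates, write $z=(z',z_n)\in\mathbb R^d\times\mathbb R$. A chart is a compact box $B=V\times W\subset\Omega\times[0,T)$ on which $|\bar\varphi|\ge\mu/2$ and $\partial_n\bar\varphi\ne0$, and in which $\mathcal S$ is the graph of a $C^1$ function $g:V\to\operatorname{int}W$. Our curvature assumption is as follows.

**(C)** Every point of $\mathcal S$ has a chart with $g\in C^2(V)$ and one of these properties:

- (C1) the image of the Lebesgue measure of $V$ under $\nabla g$ has a density in $L^q(\mathbb R^d)$ for some $q>1+1/d$;
- (C2) $d=1$, $g\in C^3(V)$, and $g'''$ has no zero.

**Remark 1.** Condition (C) holds if $\mathcal S$ is $C^2$ with nonvanishing Gaussian curvature. It also allows the curvature to change sign. For $d=1$, (C2) admits ordinary inflection points. By the area formula, (C1) holds if $\nabla g$ has bounded multiplicity and $|\det D^2g|^{-s}$ is integrable for some $s>1/d$. For $d\ge2$, this admits simple zeros of $\det D^2g$.

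**Lemma 2.2.** *Assume* (R). *Then $\operatorname{meas}\mathcal S_\eta\le C\eta$ for all $\eta>0$, and every $u\in U_{\rm ad}$ satisfies*

$$E(u)\ge c\|u-\bar u\|_1^2,\tag{2.1}$$
$$\|y_u-\bar y\|_p\le C\eta\quad\text{if }u=\bar u\text{ outside }\mathcal S_\eta.\tag{2.2}$$

*Proof.* We claim that
$$\int_{\mathcal S_\eta}|w|\,dz\le C\eta\|w\|_{W^{1,1}(Q)}.\tag{2.3}$$
It is enough to consider small $\eta$, for which $\mathcal S_\eta$ is covered by a fixed finite family of charts. Each segment $\{z'\}\times W$ meets $\mathcal S_\eta$ in a set of length at most $C\eta$. On this segment, $\sup|w|\le C\int_W(|w|+|\partial_nw|)\,dz_n$. Integration in $z'$ gives (2.3), and $w=1$ gives the bound on the measure.

The integrand of $E(u)$ is at least $\big||\bar\varphi|-\mu\big|\,|u-\bar u|$. Thus $E(u)\ge\eta(\|u-\bar u\|_1-C\eta)$, and optimizing in $\eta$ gives (2.1); compare [6, Lemma 2.11].

Finally, $y_u-\bar y$ solves a heat equation with a uniformly bounded potential and right-hand side $u-\bar u$. If $w$ solves the adjoint equation with right-hand side $\psi\in L^{p'}(Q)$, then (2.3) yields
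$$(y_u-\bar y,\psi)=(u-\bar u,w)\le C\eta\|w\|_{W_{p'}}\le C\eta\|\psi\|_{p'} .\qquad\square$$

## 3 Numerical Approximation

Let $h=1/N$, $\tau=T/N$ and $\sigma=(h,\tau)$, with $N$ large. Divide $\Omega$ into $N^d$ cubes, and divide each cube into simplices $K$ by one fixed pattern, repeated by translation, so that the triangulation is conforming. With $t_j=j\tau$ and $I_j=(t_{j-1},t_j)$, the *cells* are the sets $a=K\times I_j$. The barycenter of $a$ is denoted by $z_a$. The relevant length will be

$$r=h^{(d+1)/(d+2)}\simeq\mathcal N_\sigma^{-1/(d+2)}.$$

Since $d\le 3$, we have
$$r^2\le h^{4/3},\qquad\text{and}\qquad h^\beta\le r,\quad (hr)^\beta=o(r^2)\quad\text{for }\beta=9/10.\tag{3.1}$$

### 3.1 Approximation of the State and Adjoint Equations

Let $Y_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions. Let $P_h$, $R_h$, $I_h$ and $\Delta_h$ be the associated $L^2$ projection, Ritz projection, nodal interpolation and discrete Laplacian. The space $\mathcal Y_\sigma$ consists of the functions $w$ that equal some $w_j\in Y_h$ on each $I_j$. We write $P_\tau$ for averaging over the intervals $I_j$, $\pi_\sigma$ for averaging over cells, and $P_\sigma=P_\tau P_h$. For $w\in\mathcal Y_\sigma$, set
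$$(Dw)_j=\frac{w_{j+1}-w_j}\tau\quad\text{with }w_{N+1}=0,\qquad L_\sigma^*w=-Dw-\Delta_hw .$$

The scheme of [6] defines $y_\sigma=y_\sigma(u)$, with initial value $P_hy_0$, and $\varphi_\sigma=\varphi_\sigma(u)$ by
$$\frac{y_{\sigma,j}-y_{\sigma,j-1}}\tau-\Delta_hy_{\sigma,j}=\big(P_\sigma[u-f(\cdot,y_\sigma)]\big)_j,\qquad L^*_\sigma\varphi_\sigma=P_\sigma[y_\sigma-y_d-f_y(\cdot,y_\sigma)\varphi_\sigma].$$
For $f=0$ and $y_0=0$, the continuous and discrete solution operators are denoted by $G$ and $G_\sigma$. Their adjoints are $G^*=(L^*)^{-1}$ and $G_\sigma^*=(L_\sigma^*)^{-1}P_\sigma$.

We use three standard facts.

- The inverse inequality $\|w\|_\infty\le Ch^{-n/p}\|w\|_p$ holds for cellwise affine $w$.
- $P_h$ is stable in every Lebesgue norm [10].
- $\|v-R_hv\|_{L^p(\Omega)}+h\|\nabla(v-R_hv)\|_{L^p(\Omega)}\le Ch^2\|v\|_{W^{2,p}(\Omega)}$; see [3, Chapter 8]. With $v=\Delta^{-1}\Delta_hv_h$, this gives $\|\nabla v_h\|_{L^p(\Omega)}\le C\|\Delta_hv_h\|_{L^p(\Omega)}$.

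**Lemma 3.1.** *For $w\in\mathcal Y_\sigma$, $u\in U_{\rm ad}$ and $q\in L^\infty(Q)$,*
$$\|Dw\|_p+\|\Delta_hw\|_p\le Ch^{\beta-1}\|L_\sigma^*w\|_p,\tag{3.2}$$
$$\|y_u-y_\sigma(u)\|_\infty+\|\varphi_u-\varphi_\sigma(u)\|_\infty\le Ch^\beta,\qquad\|(G^*-G^*_\sigma)q\|_\infty\le Ch^\beta\|q\|_\infty.\tag{3.3}$$

*Proof.* Estimate (3.2) holds even with a logarithmic factor in place of $h^{\beta-1}$; see [16, Section 5].

By [18, Theorem 6.5], the maximum error of the scheme is at most $C|\log h|^3$ times the best approximation error from $\mathcal Y_\sigma$. Since $\beta$ is arbitrary and the exact solutions are bounded in $C^\beta(\bar Q)$, the estimates for $y_u$ and $G^*q$ follow. For $\varphi_u$, insert the continuous adjoint state computed with $y_\sigma(u)$ in place of $y_u$, as in [6, Lemma 4.4]. It is bounded in $W_p$, its discretization is $\varphi_\sigma(u)$, and it differs from $\varphi_u$ by at most $C\|y_u-y_\sigma(u)\|_\infty$.

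The papers [16, 18] treat $d=2,3$. Their proofs apply for $d=1$, where $R_h=I_h$ and the required resolvent estimate is that of [8]. □

**Lemma 3.2.** *If $w,\partial_tw\in W_p$ and $w=0$ for $t\ge T-\tau$, then*
$$\|L^*_\sigma R_hP_\tau w-P_\sigma L^*w\|_p\le C\big(h\|\partial_t^2w\|_p+h^2\|\partial_tw\|_{L^p(I;W^{2,p}(\Omega))}\big).$$

*Proof.* Since $\Delta_hR_h=P_h\Delta$, the difference equals
$$P_h(P_\tau\partial_tw-DP_\tau w)+P_h(1-R_h)DP_\tau w.$$
Now use that $(DP_\tau w)_j$ is a weighted mean of $\partial_tw$ over $I_j\cup I_{j+1}$. □

### 3.2 The Discrete Control Problem and Its Singular Cells

Problem $(\mathrm P_\sigma)$ is obtained from (P) by restricting to cellwise constant controls and replacing $y_u$ by $y_\sigma(u)$. The computations in [6] add a small term $\frac{\kappa_\sigma}2\|u\|_2^2$ to the cost, and we allow this too. A local solution $\bar u_\sigma$ then satisfies

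$$\bar u_a\in\mathcal U(\bar\phi_a+\kappa_\sigma\bar u_a)\quad\text{for every cell }a.\tag{3.4}$$

Here $\bar u_a$ and $\bar\phi_a$ are the values on $a$ of $\bar u_\sigma$ and $\pi_\sigma\bar\varphi_\sigma$, and $\bar\varphi_\sigma=\varphi_\sigma(\bar u_\sigma)$. We also write $\bar y_\sigma=y_\sigma(\bar u_\sigma)$.

**Definition 1.** A cell $a$ is *singular* if $\bar u_a\notin\{u_{\min},0,u_{\max}\}$. The number of singular cells is $\nu_\sigma$.

By (3.4), $|\bar\phi_a+\kappa_\sigma\bar u_a|=\mu$ on every singular cell. In the next section we consider sequences such that

$$\bar u_\sigma\text{ satisfies (3.4)},\qquad0\le\kappa_\sigma=o(r^2),\qquad\bar u_\sigma\overset*\rightharpoonup\bar u\ \text{ in }L^\infty(Q).\tag{3.5}$$

For $\kappa_\sigma=0$, such a sequence exists whenever $\bar u$ is a strict strong local solution [6, Theorem 4.1].

## 4 Estimates for the Number of Singular Cells

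### 4.1 Adjoint State Error Estimates

The first part of the next proof is the usual growth argument; compare [6, 15].

**Lemma 4.1.** *Under* (R), (S) *and* (3.5), *we have $\|\bar y_\sigma-\bar y\|_p+\|\bar\varphi_\sigma-\bar\varphi\|_\infty\le Ch^\beta$.*

*Proof.* Write $u=\bar u_\sigma$ and $s_\sigma=\pi_\sigma\bar\varphi_\sigma+\kappa_\sigma u$. By (3.3), $\|\varphi_u-s_\sigma\|_\infty\le Ch^\beta$. By (3.4), $(s_\sigma,u-\bar u)+\mu\|u\|_1-\mu\|\bar u\|_1\le0$. Hence
$$E(u)+(\varphi_u-\bar\varphi,u-\bar u)\le(\varphi_u-s_\sigma,u-\bar u)\le Ch^\beta\|u-\bar u\|_1 .$$
Weak-* convergence of the controls implies uniform convergence of the states [6, Theorem 2.1], so (S) applies. Together with (2.1), it gives $\|u-\bar u\|_1+\|y_u-\bar y\|_2\le Ch^\beta$.

Let $\eta=\|s_\sigma-\bar\varphi\|_\infty$. Then $u=\bar u$ outside $\mathcal S_\eta$, and (2.2) gives $\|y_u-\bar y\|_p\le C\eta$. Since $W_3\subset L^\infty(Q)$,
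$$\|\varphi_u-\bar\varphi\|_\infty\le C\|y_u-\bar y\|_3\le C\|y_u-\bar y\|_2^{1/2}\|y_u-\bar y\|_6^{1/2}\le C(h^\beta\eta)^{1/2}.$$
Thus $\eta\le Ch^\beta+C(h^\beta\eta)^{1/2}$, so $\eta\le Ch^\beta$. We conclude with (3.3). □

The essential point is that the slope of the adjoint error obeys the same bound as the error itself. Set $e_a=\bar\phi_a-\bar\varphi(z_a)$.

**Lemma 4.2.** *Assume* (R), (S) *and* (3.5), *and let $T'<T$. On $\Omega\times(0,T')$ we can write*
$$\bar\varphi_\sigma=P_\tau\bar\varphi+\xi_\sigma+\rho_\sigma,\qquad\|D\xi_\sigma\|_\infty+\|\nabla_x\xi_\sigma\|_\infty\le Ch^\beta,\qquad\|\rho_\sigma\|_\infty\le Ch^{1+\beta},\tag{4.1}$$
*with $\xi_\sigma\in\mathcal Y_\sigma$. For all cells $a,b$ in this cylinder,*
$$|e_a|\le Ch^\beta,\qquad|e_a-e_b|\le Ch^\beta|z_a-z_b|.\tag{4.2}$$

*Proof.* Take $\chi$ as in Lemma 2.1 with $\chi=1$ near $[0,T']$. Let $w=\chi\bar\varphi$ and $w_{\sigma,j}=\chi(t_j)\bar\varphi_{\sigma,j}$. Then
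$$(L_\sigma^*w_\sigma)_j=\chi(t_j)(L^*_\sigma\bar\varphi_\sigma)_j-\frac{\chi(t_{j+1})-\chi(t_j)}\tau\,\bar\varphi_{\sigma,j+1},\qquad L^*w=\chi L^*\bar\varphi-\chi'\bar\varphi .$$
The two adjoint equations and Lemma 4.1 give $\|L_\sigma^*w_\sigma-P_\sigma L^*w\|_p\le Ch^\beta$. By Lemmas 2.1 and 3.2, the function $\xi_\sigma=w_\sigma-R_hP_\tau w$ therefore satisfies $\|L^*_\sigma\xi_\sigma\|_p\le Ch^\beta$. Now (3.2) and the inverse inequality yield
$$\|D\xi_\sigma\|_\infty+\|\nabla_x\xi_\sigma\|_\infty\le Ch^{2\beta-1-n/p}.$$
Let $\rho_\sigma=(R_h-1)P_\tau w$. Comparison with the nodal interpolant gives $\|\rho_\sigma\|_\infty\le Ch^{2-n/p}$. As $\beta$ and $p$ are arbitrary, (4.1) follows.

The mean of an affine function over $a$ is its value at $z_a$. Hence Lemma 2.1 and (4.1) give $e_a=\xi_\sigma(z_a)+O(h^{1+\beta})$. Distinct barycenters are at least $ch$ apart, which proves the second inequality in (4.2). The first follows from Lemma 4.1. □

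### 4.2 Lattice Points near a Curved Graph

Let $\mathcal X$ be the space of unimodular lattices in $\mathbb R^n$, with its invariant probability measure $\mathfrak m$. Put $M=r/h$, so that $r^2/h=M^{-d}$. For $\xi\in\mathbb R^d$, the map
$$v\mapsto\hat v=\big(v'/r,\ (v_n-\xi\cdot v')/r^2\big)\tag{4.3}$$
sends $h\mathbb Z^n$ onto
$$\Lambda_h(\xi)=\big\{\big(m/M,\ M^d(k-\xi\cdot m)\big):m\in\mathbb Z^d,\ k\in\mathbb Z\big\}\in\mathcal X .$$
This kind of rescaling is familiar from the search for rational points near curves [11].

We need the equidistribution of expanding horospheres [17, Theorem 4]: for every $\varrho\in L^1(\mathbb R^d)$ and every bounded continuous $\Psi:\mathcal X\to\mathbb R$,
$$\lim_{h\to0}\int_{\mathbb R^d}\Psi(\Lambda_h(\xi))\varrho(\xi)\,d\xi=\int_{\mathbb R^d}\varrho\,d\xi\int_{\mathcal X}\Psi\,d\mathfrak m.\tag{4.4}$$
The next lemma is an elementary analogue of the moment bounds in [12].

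**Lemma 4.3.** *For fixed $A>0$, the $\mathbb Z^d$-periodic functions $Z_h(\xi)=\#\big(\Lambda_h(\xi)\cap[-A,A]^n\big)$ are bounded in $L^s((0,1)^d)$ for every $1\le s<n$.*

*Proof.* Let $\lambda_1\le\dots\le\lambda_n$ be the successive minima of $\Lambda_h(\xi)$. The classical bound $Z_h\le C\prod_i\max\{1,1/\lambda_i\}$ holds; see [13]. Suppose that $\lambda_i\le\varepsilon_i\le1/8$ for $i\le l$. Let $(m_i,k_i)$ be the integer coordinates of independent vectors that attain these minima.

The vectors $m_1,\dots,m_l$ are independent. Otherwise, a nonzero $l\times l$ minor of the integer matrix with rows $(m_i,k_i)$ would contain the last column, and it would not change when $k_i$ is replaced by $k_i-\xi\cdot m_i$. The corresponding minor of the lattice vectors would have modulus at least $M^{d-l+1}\ge1$. But its modulus is at most $l!\,8^{-l}<1$.

For independent $m_i$, the numbers $\xi\cdot m_i$ modulo $1$ are independent and uniformly distributed as $\xi$ ranges over $(0,1)^d$. There are at most $C(\varepsilon_iM)^d$ choices of $m_i\ne0$, and $\xi\cdot m_i$ must lie within $\varepsilon_iM^{-d}$ of an integer. The set of $\xi$ under consideration therefore has measure at most $C\prod_{i\le l}\varepsilon_i^n$. Summing over $l$ and over dyadic $\varepsilon_i$, we obtain
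$$\int_{(0,1)^d} Z_h^s\,d\xi\le C+C\sum\prod_{i\le l}\varepsilon_i^{n-s}\le C.\qquad\square$$

**Lemma 4.4.** *Let $H\ne0$ be a quadratic form on $\mathbb R^d$. For $\mathfrak m$-almost every $\Lambda$, none of the graphs $v_n=H(v')+b\cdot v'$, $b\in\mathbb R^d$, contains $n$ distinct nonzero points of $\Lambda$.*

*Proof.* Write $\Lambda=A\mathbb Z^n$ with $A\in SL_n(\mathbb R)$. Fix distinct nonzero $k_1,\dots,k_n\in\mathbb Z^n$, and suppose that the points $v_i=Ak_i$ lie on one such graph. It suffices to show that $A$ is then a zero of a polynomial that does not vanish identically on $SL_n(\mathbb R)$.

Suppose first that the $k_i$ are independent. The determinant with rows $(v_i',\,v_{i,n}-H(v_i'))$ is zero. As a polynomial in $A$, it tends to $\det(k_1,\dots,k_n)\ne0$ along $A=\operatorname{diag}(s,\dots,s,s^{-d})$ as $s\to0$.

Otherwise, after relabeling, $k_{l+1}=\sum_{i\le l}c_ik_i$ with $k_1,\dots,k_l$ independent and all $c_i\neq0$. Then
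$$\sum_{i\le l}c_iH(v_i')-H(v_{l+1}')=0 .$$
The forms $k\mapsto H((Ak)')$ span all quadratic forms on $\mathbb R^n$, because $SL_n(\mathbb R)$ acts irreducibly on that space. If the last identity held for every $A$, we would have $\sum_{i\le l} c_ik_ik_i^\top=k_{l+1}k_{l+1}^\top$, that is, $\operatorname{diag}(c)=cc^\top$. This forces $l=1$ and $c_1=1$, contradicting $k_1\ne k_2$. □

The hypothesis of the next lemma restricts only the local variation of the distance to the graph, and not the distance itself.

**Lemma 4.5.** *Let $g\in C^2(V)$ satisfy* (C1) *or* (C2), *and put $\theta(z)=z_n-g(z')$. For each $h$, let $\mathcal P_h\subset V\times\mathbb R$ be a subset of a translate of $h\mathbb Z^n$. Suppose that, for every fixed $R>0$,*
$$\sup\{|\theta(z)-\theta(w)|:\ z,w\in\mathcal P_h,\ |z'-w'|\le Rr\}=o(r^2).\tag{4.5}$$
*Then $\#\mathcal P_h=o(r^{-d})$.*

*Proof.* For $x\in V$, let $N_R(x)$ count the points $z\in\mathcal P_h$ with $|z'-x|\le Rr$. For small $h$,
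$$r^d\,\#\mathcal P_h\le\int_VN_1(x)\,dx.\tag{4.6}$$
Let $z,w$ be counted by $N_R(x)$, and let $\hat v\in\Lambda_h(\nabla g(x))$ be the image of $z-w$ under (4.3) with $\xi=\nabla g(x)$. Taylor's formula and (4.5) give, uniformly in $x$,
$$|\hat v'|\le2R,\qquad\hat v_n=\tfrac12\hat v'\cdot D^2g(x)\hat v'+b\cdot\hat v'+o(1),\qquad b=D^2g(x)\frac{w'-x}r.\tag{4.7}$$
Fix $R\ge2$ and let $V_h=\{x\in V:N_R(x)>n\}$. We proceed in three steps.

*Step 1: $\operatorname{meas}V_h\to0$.* Under (C1) or (C2), the image of the Lebesgue measure under $\nabla g$ is absolutely continuous. In particular, $D^2g\ne0$ almost everywhere, by the area formula. Applying (4.4) to product test functions, we see that the image of the Lebesgue measure under $x\mapsto(x,\Lambda_h(\nabla g(x)))$ converges weakly to $dx\otimes\mathfrak m$.

Let $C_R$ bound the vectors $b$ in (4.7). Let $\mathcal B_\varepsilon$ consist of the pairs $(x,\Lambda)\in V\times\mathcal X$ for which there are $|b|\le C_R$ and $n$ distinct nonzero $v_i\in\Lambda$ with
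$$|v_i'|\le2R,\qquad\big|v_{i,n}-\tfrac12v_i'\cdot D^2g(x)v_i'-b\cdot v_i'\big|\le\varepsilon .$$
By compactness, these sets are closed and decrease to $\mathcal B_0$ as $\varepsilon\downarrow0$. By Lemma 4.4 and Fubini's theorem, $\mathcal B_0$ is a null set.

For $x\in V_h$, use (4.7) with one fixed $w$ and $n$ other points $z$. It shows that $(x,\Lambda_h(\nabla g(x)))\in\mathcal B_\varepsilon$ once $h$ is small. Hence $\limsup_h\operatorname{meas}V_h\le(dx\otimes\mathfrak m)(\mathcal B_\varepsilon)$, which tends to $0$ with $\varepsilon$.

*Step 2: $\int_{V_h}N_1\,dx\to0$.* By (4.7) with $R=1$, we have $N_1(x)\le Z_h(\nabla g(x))$ for a fixed $A$. Under (C1), $q'<n$, so we can choose $s>1$ with $sq'<n$. Hölder's inequality and Lemma 4.3 bound $N_1$ in $L^s(V)$, and the claim follows from Step 1.

Under (C2), we may assume that $g''$ has a zero $x_0$. The preceding argument works on $\{|x-x_0|\ge\delta\}$, where the density is bounded. For $|x-x_0|<\delta$ and small $h$, (4.7) gives $|\hat v_n|\le C\delta$. Thus
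$$N_1(x)\le1+\#\{m:\ 0<|m|\le2M,\ \operatorname{dist}(mg'(x),\mathbb Z)\le C\delta/M\}.$$
For each $m$, this condition confines $g'(x)$ to intervals of length $C\delta/(M|m|)$ with spacing $1/|m|$. The image measure has bounded support and density at most $C|\xi-g'(x_0)|^{-1/2}$. Therefore
$$\int_{|x-x_0|<\delta}N_1\,dx\le2\delta+C\sum_{1\le m\le2M}\Big(\sqrt{\frac\delta{Mm}}+\frac\delta M\Big)\le C\sqrt\delta .$$
Since $\delta\in(0,1)$ is arbitrary, the claim follows.

*Step 3.* Call $z\in\mathcal P_h$ *sparse* if at most $n$ points $w\in\mathcal P_h$ satisfy $|w'-z'|\le(R-1)r$. Covering $V$ by cubes of side $(R-1)r$ shows that there are at most $C(Rr)^{-d}$ sparse points. For $x\notin V_h$, every point counted by $N_1(x)$ is sparse. Hence $\int_{V\setminus V_h}N_1\,dx\le CR^{-d}$.

With (4.6) and Step 2, we obtain $\limsup_hr^d\,\#\mathcal P_h\le CR^{-d}$, where $C$ does not depend on $R$. Let $R\to\infty$. □

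### 4.3 The Main Estimates

**Theorem 4.6.** *Assume* (A1), (A2), (S) *and* (R), *and let $\{\bar u_\sigma\}$ satisfy* (3.5) *on the meshes of Section 3.*

(A) *We have $\nu_\sigma\le Ch^{-d}$.*

(B) *If* (C) *also holds, then $\nu_\sigma=o\big(h^{-d(d+1)/(d+2)}\big)$.*

*Proof.* Take $\beta=9/10$. By Lemma 4.1, the barycenters of singular cells lie in $\mathcal S_{Ch^\beta}$. For small $h$ they are therefore covered by a fixed finite family of charts, which in case (B) we take from (C). Consider one chart, on which $\bar\varphi>0$, say. There we have
$$\bar\varphi(z)-\mu=\alpha(z)\theta(z),\qquad\alpha(z)=\int_0^1\partial_n\bar\varphi\big(z',g(z')+s\theta(z)\big)\,ds,\tag{4.8}$$
with $\alpha\in C^\beta(B)$ and $|\alpha|\ge c>0$. On a singular cell, $\bar\phi_a+\kappa_\sigma\bar u_a=\mu$, so
$$\theta(z_a)=-\frac{e_a+\kappa_\sigma\bar u_a}{\alpha(z_a)} .$$
By (4.2), any two singular cells of the chart satisfy
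$$|\theta(z_a)|\le Ch^\beta,\qquad|\theta(z_a)-\theta(z_b)|\le C\big(h^\beta|z_a-z_b|^\beta+\kappa_\sigma\big).\tag{4.9}$$

(A) If $|z_a'-z_b'|\le h$, the first inequality gives $|z_a-z_b|\le Ch^\beta$. The second then improves this to $|z_a-z_b|\le Ch$, because $\beta+\beta^2>1$. So a bounded number of singular barycenters lie above each cube of side $h$ in $V$.

(B) If $|z_a'-z_b'|\le Rr$, then $|z_a-z_b|\le C_Rr$. By (3.1), the right-hand side of the second inequality in (4.9) is $o(r^2)$. Divide the time coordinate by $T$, which does not affect (C). The barycenters then lie in a fixed number of translates of $h\mathbb Z^n$, one for each simplex of the pattern. Lemma 4.5 applies to each translate. □

## 5 Examples of Sharpness

In this section $f=0$, $y_0=0$, $T=1$ and $\kappa_\sigma=0$. The constants $\mu$, $u_{\min}$ and $u_{\max}$ remain arbitrary. Problem (P) has a unique solution, (S) holds, and every sequence of discrete solutions satisfies (3.5) by [6, Theorem 4.1]. The solutions of $(\mathrm P_\sigma)$ are characterized by
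$$u_\sigma\in\mathcal U(\pi_\sigma\varphi_\sigma),\qquad P_\sigma y_d=G_\sigma u_\sigma-L_\sigma^*\varphi_\sigma.\tag{5.1}$$
They all have the same state. Both this state and $\bar y$ depend continuously on $y_d\in L^2(Q)$.

Let $\mathcal Z_{\sigma,k}$ be the image under $G_\sigma$ of all cellwise constant functions with fewer than $k$ singular cells. It is a finite union of affine spaces of dimension less than $k$. Let $\mathcal O_{\sigma,k}$ be the set of targets whose discrete optimal state is not in $\mathcal Z_{\sigma,k}$. This set is open in $L^2(Q)$, and for its elements *every* solution of $(\mathrm P_\sigma)$ has at least $k$ singular cells.

We say that cells are *separated* if their closed spatial simplices are pairwise disjoint and do not meet $\Gamma$.

**Lemma 5.1.** *Let $\varphi_\sigma\in\mathcal Y_\sigma$ satisfy $|\pi_\sigma\varphi_\sigma|=\mu$ on $k$ separated cells, and let $u_\sigma\in\mathcal U(\pi_\sigma\varphi_\sigma)$ be cellwise constant. Then there are cellwise constant $u^1_\sigma\in\mathcal U(\pi_\sigma\varphi_\sigma)$, arbitrarily close to $u_\sigma$, such that every $y_d$ with $P_\sigma y_d=G_\sigma u_\sigma^1-L_\sigma^*\varphi_\sigma$ belongs to $\mathcal O_{\sigma,k}$.*

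*Proof.* Testing with nodal basis functions shows that the images under $P_\sigma$ of the characteristic functions of these cells are linearly independent. So are their images under $G_\sigma$. As the $k$ control values range over the intervals $\mathcal U(\pm\mu)$, the state fills a $k$-dimensional parallelepiped, in which $\mathcal Z_{\sigma,k}$ is nowhere dense. Now use (5.1). □

### 5.1 Curved Switching Sets

Consider the Banach space
$$X=\{\varphi\in C^2(\bar Q):\ \partial_t\Delta\varphi\in C(\bar Q),\ \varphi=0\text{ on }\Sigma\text{ and at }t=1\}.$$
Let $X_0$ consist of those $\varphi$ for which $\{|\varphi|=\mu\}$ is nonempty, satisfies (R), and has nonvanishing Gaussian curvature. The set $X_0$ is open, and it contains suitable radial bump functions.

Let $U(s)$ be the element of $\mathcal U(s)$ of least modulus, and define
$$\mathcal T(\varphi)=GU(\varphi)-L^*\varphi\in\mathcal D .$$
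For $\varphi\in X_0$ and $y_d=\mathcal T(\varphi)$, the solution of (P) is $U(\varphi)$ and its adjoint state is $\varphi$. Hence all the hypotheses of Theorem 4.6 (B) hold. Since the switching sets have measure zero, $\mathcal T:X_0\to L^2(Q)$ is continuous.

**Theorem 5.2.** *Let $k_\sigma=o\big(h^{-d(d+1)/(d+2)}\big)$ be positive integers. For all $\varphi$ in a dense $G_\delta$ subset of $X_0$, the target $y_d=\mathcal T(\varphi)$ has the following property: for infinitely many $\sigma$, every solution of $(\mathrm P_\sigma)$ has at least $k_\sigma$ singular cells.*

*Proof.* The sets $\bigcup_{h\le1/l}\mathcal T^{-1}(\mathcal O_{\sigma,k_\sigma})$, $l\in\mathbb N$, are open in $X_0$. By Baire's theorem, it suffices to show that they are dense. Fix $\varphi^0\in X_0$ and $\varepsilon>0$ such that the closed $\varepsilon$-ball about $\varphi^0$ lies in $X_0$. For all small $h$ we will construct $\psi$ with
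$$\|\psi\|_X\le\varepsilon,\qquad\mathcal T(\varphi^0+\psi)\in\mathcal O_{\sigma,k_\sigma}.$$

Let $(u^0_\sigma,\varphi^0_\sigma)$ solve (5.1) for $y_d=\mathcal T(\varphi^0)$, and let $\phi^0_a$ be the cell averages of $\varphi_\sigma^0$. We use Sections 2 and 4 with $\bar\varphi=\varphi^0$. The Gauss map of $\mathcal S$ is open, so there is a chart $B=V\times W\subset Q$ with $z'=x$ and $z_n=t$ in which (C1) holds. We assume $\varphi^0>0$ on $B$; the other sign is symmetric. Fix a large $R\ge4$. The constants below do not depend on $R$, although the required smallness of $h$ does.

*Step 1: cells just below the level $\mu$.* All lattices in some neighborhood of $\mathbb Z^n$ meet every translate of $(-1,1)^n$. Fix a box $V'\subset\operatorname{int}V$. By (4.4), $\Lambda_h(\nabla g(x))$ lies in that neighborhood for a set of $x\in V'$ whose measure is bounded below. Since $k_\sigma=o(r^{-d})$, we can select $k_\sigma$ such points $x_i$ at mutual distance at least $3Rr$.

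By the covering property, for every $c=O(h^{9/10})$ there is a cell $a$ with
$$|z_a'-x_i|<r,\qquad|\theta(z_a)-c|\le C_1r^2 .$$
Let $a^*$ be such a cell for $c=0$. From (4.8), (4.2) and (3.1),
$$\phi_a^0-\mu=\alpha(z_a)\theta(z_a)+e_a=\alpha(z_{a^*})\theta(z_a)+e_{a^*}+o(r^2).$$
Choose $c=-(e_{a^*}+C_2r^2)/\alpha(z_{a^*})$, where $C_2=1+C_1\max_B|\alpha|$. We obtain a cell with
$$|z_a'-x_i|<r,\qquad\mu-2C_2r^2\le\phi_a^0\le\mu.\tag{5.2}$$

*Step 2: raising the discrete adjoint state.* Take $\omega\in C_c^\infty((-1,1)^d)$ and $\chi\in C^\infty_c(\operatorname{int}W)$ with values in $[0,1]$, such that $\omega=1$ on $[-\frac12,\frac12]^d$ and $\chi=1$ near $g(V)$. Put $\omega_i(x)=\omega((x-x_i)/(Rr))$ and $w_i=(P_\tau\chi)I_h\omega_i\ge0$, and define
$$s_i=\min\Big\{\frac{\mu-\phi_a^0}{(\pi_\sigma w_i)_a}:\ (\pi_\sigma w_i)_a>0,\ \phi_a^0\le\mu\Big\}.$$
Since $w_i=1$ on the cell in (5.2), we have $0\le s_i\le2C_2r^2$.

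Let $w=\sum_is_iw_i$ and $\varphi_\sigma^1=\varphi_\sigma^0+w$. In passing from $\varphi_\sigma^0$ to $\varphi_\sigma^1$, no cell average crosses or leaves the levels $\pm\mu$. Hence $u_\sigma^0\in\mathcal U(\pi_\sigma\varphi_\sigma^1)$. Moreover, $\pi_\sigma\varphi_\sigma^1=\mu$ on $k_\sigma$ separated cells, one attaining each minimum. Choose $u^1_\sigma$ by Lemma 5.1 with $\|G_\sigma(u^1_\sigma-u^0_\sigma)\|_\infty\le r^2$.

Write $\delta_\psi=U(\varphi^0+\psi)-U(\varphi^0)$. By that lemma and (5.1), it remains to solve
$$P_\sigma G\delta_\psi-P_\sigma L^*\psi=G_\sigma(u_\sigma^1-u_\sigma^0)-L^*_\sigma w.\tag{5.3}$$

*Step 3: a smooth counterpart of $w$.* The function $b^0=\sum_is_i\omega_i$ satisfies $|b^0|\le Cr^2$ and $\|b^0\|_{C^2}\le CR^{-2}$. The mean of $I_hb^0-b^0$ on any face of the triangulation is $O(h^2R^{-2})$.

Add to $b^0$ smooth bumps of this height, supported in disjoint balls of radius $ch$ about the barycenters of the faces, each ball meeting only its own face. We choose them so that the resulting function $b^1$ has the same face means as $I_hb^0$. It obeys the same bounds as $b^0$. Also, $\int_K\nabla(b^1-I_hb^0)\,dx=0$ for every $K$, so $R_hb^1=I_hb^0$.

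Therefore $b(x,t)=\chi(t)b^1(x)$ satisfies
$$R_hP_\tau b=w,\qquad\|b\|_\infty\le Cr^2,\qquad\|b\|_X\le CR^{-2}.$$
By Lemma 3.2, the residual
$$q_0=L_\sigma^*w-P_\sigma L^*b-G_\sigma(u^1_\sigma-u^0_\sigma)\in\mathcal Y_\sigma$$
satisfies $\|q_0\|_{40}\le Cr^2$.

*Step 4: correction of the residual.* Let $\zeta$ be a smooth $1$-periodic function of mean one that vanishes near the integers. For $q\in\mathcal Y_\sigma$, put $\tilde q(x,t)=\zeta(t/\tau)q(x,t)$, so that $P_\sigma\tilde q=q$. We claim that
$$\|G^*\tilde q\|_X\le Ch^{-6/5}\|q\|_{40},\qquad\|G^*(\tilde q-q)\|_\infty\le Ch^{1/2}\|q\|_{40}.\tag{5.4}$$
The inverse inequality gives $\|q\|_\infty\le Ch^{-1/10}\|q\|_{40}$. The functions $\tilde q$ and $\partial_t\tilde q$ vanish on $\Sigma$ and near $t=1$, and their norms in $C^{1/10}(\bar Q)$ are at most $Ch^{-11/10}\|q\|_\infty$. Odd reflection and the Schauder estimates for $G^*\tilde q$ and $\partial_tG^*\tilde q=G^*\partial_t\tilde q$ give the first inequality. The second follows from (3.3), because $G_\sigma^*(\tilde q-q)=0$.

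For $\psi_q=b+G^*\tilde q$, equation (5.3) becomes
$$q=\Phi(q):=P_\sigma G\delta_{\psi_q}+q_0 .$$
Suppose that $q=\lambda\Phi(q)$ with $\lambda\in[0,1]$. Put $\eta=\|\psi_q\|_\infty+r^2$ and $\delta=\delta_{\psi_q}$. As $\delta$ vanishes outside $\mathcal S_\eta$, Lemma 2.2 gives $\|\delta\|_1+\|q\|_{40}\le C\eta$. Since $U$ is nonincreasing, $(\psi_q,\delta)\le0$. Hence, by (5.4),
$$\|q\|_2^2=\lambda(\psi_q,\delta)+\lambda\big(G^*(q-\tilde q)-b,\delta\big)+\lambda(q,q_0)\le C\big(h^{1/2}\eta^2+r^2\eta\big).$$
On the other hand,
$$\eta\le Cr^2+C\|q\|_3\le Cr^2+C\|q\|_2^{1/2}\eta^{1/2},$$
so $\eta\le Cr^2+C\|q\|_2$. For small $h$, these two estimates imply $\eta\le Cr^2$, and therefore $\|q\|_{40}\le C^*r^2$.

Consider the ball $\|q\|_{40}\le(C^*+1)r^2$ in the finite-dimensional space $\mathcal Y_\sigma$. On it, (5.4) and (3.1) give
$$\|\psi_q\|_X\le CR^{-2}+Ch^{2/15}\le\varepsilon$$
if $R$ is large and $h$ is small. Thus $\varphi^0+\psi_q\in X_0$, and $\Phi$ is continuous on the ball. The maps $q\mapsto q-\lambda\Phi(q)$ have no zero on its boundary. By the homotopy invariance of the Brouwer degree, $\Phi$ has a fixed point in the ball, and this solves (5.3). □

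### 5.2 Switching Sets without the Curvature Assumption

**Theorem 5.3.** *There are a target $y_d\in\mathcal D$ for which* (R) *holds and a sequence of meshes along which every solution of $(\mathrm P_\sigma)$ has at least $h^{-d+o(1)}$ singular cells.*

*Proof.* Let $\mathcal D_0$ consist of the targets in the Fréchet space $\mathcal D$ whose switching set is nonempty and regular. It contains $\mathcal T(X_0)$. If targets converge in $\mathcal D$, their adjoint states converge in $L^2(Q)$ and stay bounded in $C^\beta(\bar Q)$ and in the spaces of Lemma 2.1. Hence $\mathcal D_0$ is open.

Fix $y_d^0\in\mathcal D_0$ and $\varepsilon\in(0,1/4)$, and put $\ell=h^\varepsilon$. We will find targets in $\mathcal O_{\sigma,k}$, with $k\ge c(\ell/h)^d$, that converge to $y^0_d$ in $\mathcal D$. This shows that the open sets $\bigcup_{h\le1/l}\mathcal O_{\sigma,\lceil h^{-d+1/l}\rceil}$, $l\in\mathbb N$, are dense in $\mathcal D_0$, and Baire's theorem completes the proof.

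Let $(x^*,t^*)\in\mathcal S$ have the largest possible time coordinate, and suppose that $\bar\varphi=\mu$ there; the other sign is symmetric. Since $|\bar\varphi|<\mu$ for $t>t^*$, we have $\nabla_x\bar\varphi(x^*,t^*)=0$. Let $(u_\sigma^0,\varphi_\sigma^0)$ solve (5.1) for $y_d^0$, and let $t^*\in\bar I_j$. With $\omega$ as before, define
$$v=\mu-\varphi^0_{\sigma,j},\qquad w_h=I_h\Big[\omega\Big(\frac{\cdot-x^*}\ell\Big)v\Big].$$

Take $\beta\ge1/2$. By Lemmas 2.1 and 4.1, $|v|\le C\ell^{1+\beta}$ for $|x-x^*|\le2\ell$. On the support of each nodal basis function $\vartheta_i$ in this region, (4.1) shows that $v$ is within $Ch^{1+\beta}$ of an affine function of slope at most $C\ell^\beta$. On the same support, $w_h$ is then within $C(h^{1+\beta}+h^2\ell^{\beta-1})\le Ch^{1+\beta}$ of an affine function.

It follows that $|(\nabla w_h,\nabla\vartheta_i)|\le Ch^{d-1+\beta}$, and this product vanishes for nodes outside the region. By duality and the stability of $P_h$,
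$$\|\Delta_hw_h\|_{L^p(\Omega)}\le Ch^{\beta-1}\ell^{d/p}.$$
For each $p$, this tends to zero if $\beta$ is close enough to $1$.

Let $\chi$ be smooth, equal to $1$ near $t^*$ and to $0$ near $t=1$. Put $w=(P_\tau\chi)w_h$ and $\varphi_\sigma^1=\varphi_\sigma^0+w$. Then $\varphi^1_\sigma=\mu$ on all cells $K\times I_j$ with $K\subset x^*+[-\ell/2,\ell/2]^d$. Among them are $k\ge c(\ell/h)^d$ separated cells. Take $u^1_\sigma\in\mathcal U(\pi_\sigma\varphi_\sigma^1)$ from Lemma 5.1, and set
$$q=G_\sigma(u_\sigma^1-u_\sigma^0)-L_\sigma^*w .$$

Both controls equal $\bar u$ outside $\mathcal S_{C\ell}$, so $\|u^1_\sigma-u^0_\sigma\|_p\le C\ell^{1/p}$. Let $\hat q$ be continuous and piecewise linear in time, with $\hat q(t_i)=q_i$ for $i\ge1$ and $\hat q(0)=q_1$. The bounds on $w_h$, together with (3.2) with time reversed, show that $\hat q\to0$ in $\mathcal D$.

Since $\|q-P_\tau\hat q\|_p\le\tau\|\partial_t\hat q\|_p$, the targets
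$$y_d=y_d^0+\hat q+\zeta(t/\tau)\,(q-P_\tau\hat q)$$
converge to $y_d^0$ in $\mathcal D$. They satisfy $P_\sigma y_d=P_\sigma y_d^0+q=G_\sigma u^1_\sigma-L_\sigma^*\varphi_\sigma^1$, so they belong to $\mathcal O_{\sigma,k}$. □

**Remark 2.** Both lower bounds hold along subsequences of meshes, and Theorem 5.2 settles the question in the class of $C^2$ switching sets. Smoother curved switching sets may allow a smaller exponent, which we do not determine. The data of the experiment in [6] satisfy (A1) and (A2), but we have not verified (S), (R) and (C) for its solution.
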